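# Approximating the bandwidth without volumes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige proved that a connected graph with $n$ vertices, $m$ edges and local density $D$ can be arranged on a line with bandwidth $O(D(\log n)^3\sqrt{\log n\log\log n})$, by a randomized algorithm of nearly linear running time. His proof rests on volume respecting embeddings. We give a short elementary proof of a stronger bound, using a different algorithm. With probability at least $1-2/n$, it runs in time $O(m\log n)$ and achieves bandwidth $O(D(\log n)^3)$. The proof needs only the number of records in a random permutation, the pigeonhole principle and Markov's inequality. We also give a separate proof, again without volumes, of Feige's bounds for his own algorithm.

## 1 Introduction

Let $G(V,E)$ be a connected graph with $n$ vertices and $m$ edges. A *linear arrangement* numbers its vertices from $1$ to $n$, and the *bandwidth* of the arrangement is the largest difference between the numbers at the two ends of an edge. Minimizing the bandwidth is NP-hard [14], and so is approximating it within any constant factor [6].

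A graph that has many vertices in a ball of small radius cannot have small bandwidth. The *local density* $D$, defined in Section 1.3, measures this obstruction. Feige [9] showed that it is the only obstruction, up to a polylogarithmic factor. His algorithm PLOGBAND finds an arrangement of bandwidth $O(D(\log n)^3\sqrt{\log n\log\log n})$ in nearly linear time. The analysis defines volumes of finite metric spaces, compares them with spanning trees, constructs an embedding that respects them, and applies convex geometry to random projections.

Later work on general graphs kept the volumes. The embeddings of Krauthgamer, Lee, Mendel and Naor [11], combined with Feige's analysis, give $O(D(\log n)^{3.5})$. Dunagan and Vempala [7] used semidefinite programming to get within a factor $(\log n)^3(\log\log n)^{O(1)}$ of the optimum; see also [12]. Expositions of the volume argument appear in [5, 16], and a recent account of the problem appears in [3]. Better bounds were known for special graphs, including $O(D(\log n)^3)$ for planar graphs [15] and an $O((\log n)^{2.5})$ approximation for trees [10].

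We prove the bound $O(D(\log n)^3)$ for all connected graphs, with a randomized algorithm that takes time $O(m\log n)$ (Theorem 1). To our knowledge this slightly improves on the known approximation ratios, but our main purpose is the simplicity of the proof. Feige states his theorem for a particular algorithm, and with a free parameter $k$, so we also prove it in that form (Theorem 2). Neither proof relies on an embedding theorem or on a lemma of [9].

### 1.1 Overview

We keep Feige's outer plan. Choose a random function $h:V\to R$ that changes little along edges, and sort the vertices by it. To bound the bandwidth, show that few sets of $k$ vertices have all their values close together.

To define $h$, rank the vertices at random, and call the earliest vertex of a ball its *leader*. As a ball grows around $v$, its leader changes only $O(\log n)$ times. Give each vertex an independent random weight for each dyadic scale of radii, and let $h(v)$ be the sum of the weights of its leaders over all radii. The scarcity of leaders is used twice. Adjacent vertices disagree on their leader for only a few radii, so their values are close. Also, in each scale some leader of $v$ serves for many radii, so its weight moves $h(v)$ a long way without moving any distant vertex.

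Given $k$ vertices, we walk through them, always stepping to the nearest unvisited one. At each step there is a weight that moves the current vertex and none of the later ones. This bounds the probability that all $k$ values are close by a product along the walk. The products can be summed over all walks, one step at a time.

Most of the ingredients are known. The sequences of leaders are Cohen's *least-element lists* [4], and both the bound on their length and the method of computing them are hers. Grouping vertices by their leader at one radius gives the partition of Calinescu, Karloff and Rabani [2]. Fakcharoenphol, Rao and Talwar [8] use one ranking for all scales. Lee and Naor [13] average random partitions to obtain Lipschitz functions, and Abraham, Bartal and Neiman [1] add all scales into one coordinate. Local random choices that leave distant vertices unaffected are central in [15, 10, 11]. Our contribution is the choice of $h$ and its analysis along the nearest neighbor walk, which together replace the theory of volumes.

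### 1.2 Roadmap

Section 2 states the algorithms and the two theorems. Sections 3 and 4 contain the entire proof of Theorem 1. Section 5 proves Theorem 2, and is needed only by readers interested in algorithm PLOGBAND itself. Section 6 lists some questions.

### 1.3 Notation

The graph $G$ is undirected, unweighted and connected, with $n\ge 2$. The distance between two vertices is $d(u,v)$, and $d(S,v)=\min_{u\in S}d(u,v)$. For an integer $\rho\ge1$, let $N(v,\rho)=\{u: d(u,v)\le\rho\}$. The local density is
$$D=\max_{v,\rho}\frac{|N(v,\rho)|}{2\rho}.$$
If $B^*$ is the optimal bandwidth, then $|N(v,\rho)|\le 2\rho B^*+1$, and so $1\le D\le \frac32B^*$. Bounds in terms of $D$ therefore give approximation ratios.

We write $B$ for the bandwidth of the arrangement that an algorithm outputs. The base of $\log$ is 2, the base of $\ln$ is $e$, and $q=\lceil\log n\rceil$.

## 2 The algorithms

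For $0\le i<q$, *scale* $i$ consists of the $2^i$ integer radii $s$ with $2^i\le s<2^{i+1}$.

**Algorithm LEADERBAND:**

1. Rank the vertices in a uniformly random order.
2. For each vertex $v$ and integer $s\ge1$, let $c_s(v)$ be the earliest vertex in the ranking among those at distance less than $s$ from $v$. We call it the *leader* of $v$ at radius $s$.
3. For each scale $i$ and vertex $z$, choose a *weight* $x(i,z)$ independently and uniformly from $\{1/n,2/n,\dots,1\}$.
4. For each vertex $v$, compute
$$h(v)=\sum_{i=0}^{q-1}\ \sum_{s=2^i}^{2^{i+1}-1}x\big(i,c_s(v)\big).$$
5. Output the vertices sorted by $h$, with ties in any order.

In measuring time, we charge one unit for an operation on $O(\log n)$-bit integers, including drawing one at random.

**Theorem 1** *For every connected graph, with probability at least $1-2/n$, algorithm LEADERBAND runs in time $O(m\log n)$ and outputs an arrangement of bandwidth $O(D(\log n)^3)$.*

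The proof is in Section 4. We next recall Feige's algorithm, which has a parameter $L$ and takes time about $mL$.

**Algorithm PLOGBAND [9]:**

1. Let $p_1,\dots,p_L$ be a geometric progression from $1-1/\log\log n$ down to $1/n$.
2. Form sets $S_1,\dots,S_L$, putting each vertex in $S_j$ with probability $p_j$, with all choices independent.
3. Let $\phi_j(v)=d(S_j,v)$, or $0$ if $S_j$ is empty.
4. Choose independent standard normal variables $g_1,\dots,g_L$, and output the vertices sorted by $h(v)=\sum_j g_j\phi_j(v)$.

**Theorem 2 (Feige [9, Theorem 1])** *Let $k\ge1$ be an integer, and let $L=\Theta(k^2(\log n)^2\log k)$, with a sufficiently large constant. For every connected graph, with probability at least $2/3$, algorithm PLOGBAND outputs an arrangement of bandwidth*
$$O\big(D\,k(\log n)^2n^{1/k}\sqrt{\log n+k\log k}\big).$$
*For $k=\lceil\log n\rceil$ this is $O(D(\log n)^3\sqrt{\log n\log\log n})$.*

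The proof is in Section 5. Since $kn^{1/k}\ge e\ln n$, the bound of Theorem 1 is better than that of Theorem 2 for every $k$.

## 3 Leaders

### 3.1 Every vertex has few leaders

Call the ranking *good* if every vertex has at most $3q$ distinct leaders.

**Lemma 3** *The ranking is good with probability at least $1-1/n$.*

**Proof:** Fix $v$, and list the vertices by distance from $v$, breaking ties in a fixed way. A *record* is a vertex that is ranked earlier than all its predecessors in the list. Every ball around $v$ is a prefix of the list, so every leader of $v$ is a record.

In a random permutation, the relative rank of the $j$th entry among the first $j$ is uniform, independently for different $j$. Hence the number $Y$ of records satisfies
$$E[2^Y]=\prod_{j=1}^n(1+1/j)=n+1.$$
By Markov's inequality, $\Pr[Y\ge 3q+1]\le (n+1)/(2n^3)\le n^{-2}$. Take a union bound over $v$. $\square$

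Let $\ell_i(v)$ be the number of distinct leaders of $v$ at the radii of scale $i$. A leader that has been replaced never returns. So for a good ranking, the sequence $c_1(v),c_2(v),\dots$ changes fewer than $3q$ times, and as there are $q$ scales,
$$\sum_{i=0}^{q-1}\ell_i(v)\le 4q. \tag{1}$$

**Lemma 4** *If the ranking is good, then $|h(u)-h(v)|\le 6q$ for every edge $(u,v)$ and every choice of weights.*

**Proof:** Suppose that $c_s(u)\ne c_s(v)$, and say that $c_s(u)$ is the earlier of the two. It lies at distance less than $s+1$ from $v$, so $c_{s+1}(v)\ne c_s(v)$. Thus whenever the two sequences of leaders disagree, one of them is about to change. This happens for at most $6q$ radii, and each of them contributes at most 1 to $|h(u)-h(v)|$. $\square$

### 3.2 Computing the leaders

**Proposition 5** *If the ranking is good, algorithm LEADERBAND can be carried out in time $O(m\log n)$.*

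**Proof:** Following [4], process the vertices in order of rank. Maintain the distance $\delta(v)$ from each $v$ to the set of processed vertices, initially infinite. The next vertex $z$ is the leader of $v$ exactly at the radii $s$ with $d(z,v)<s\le\delta(v)$.

If $d(z,v)<\delta(v)$, then by the triangle inequality the same holds for every vertex on a shortest path from $z$ to $v$. So all such $v$ are found by a breadth first search from $z$ that enters only the vertices at which it lowers $\delta$. The edges at $v$ are scanned once for each leader of $v$, for a total time of $O(mq)$.

We now know the interval of radii for which each leader serves. By (1), each $h(v)$ is a sum of at most $4q$ integer multiples of weights. Drawing the weights, computing the integers $nh(v)$ and sorting them take time $O(nq)$. $\square$

## 4 Analysis of algorithm LEADERBAND

Given a *width* $w$, call a set of vertices *bad* if its values under $h$ pairwise differ by at most $w$. Let $N_k$ be the number of bad sets of size $k$. As in [9], if $h$ changes by at most $w$ along every edge, then
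$$B\le k\max\big(1,N_k^{1/k}\big). \tag{2}$$
Indeed, the ends of a longest edge and the vertices placed between them form a bad set of size $B+1$. If $B\ge k$, its subsets give $N_k\ge\binom{B+1}{k}\ge(B/k)^k$.

**Proof: (Theorem 1.)** Fix a good ranking and take $w=6q$. The running time is given by Proposition 5, and (2) applies by Lemma 4. It remains to count the bad sets.

**Lemma 6** *For every good ranking and every $k\ge1$, the expectation over the weights satisfies $E[N_k]\le n(832Dq^2)^{k-1}$.*

Granting the lemma, take $k=2q$. By Markov's inequality, $N_k\le n^2(832Dq^2)^k$ with probability at least $1-1/n$. Since $n^{2/k}\le2$, inequality (2) then gives
$$B\le 2q\cdot2\cdot832Dq^2=O(D(\log n)^3).$$
Together with Lemma 3, the probability of failure is at most $2/n$. $\square$

**Proof: (Lemma 6.)** For distinct vertices $v$ and $u$, let $i=i(v,u)$ be the integer with
$$2^{i+2}\le d(v,u)+3<2^{i+3}.$$
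As $4\le d(v,u)+3\le 2^{q+1}$, we have $0\le i<q$. Define
$$W(v,u)=\frac{13q\,\ell_i(v)}{2^i}.$$
For given $v$ and $i$, at most $|N(v,2^{i+3})|\le16D\cdot2^i$ vertices $u$ have $i(v,u)=i$. So by (1),
$$\sum_{u\ne v}W(v,u)\le 13q\cdot16D\sum_i\ell_i(v)\le 832Dq^2. \tag{3}$$

Let $T$ be a set of $k$ vertices. Order it as $v_1,\dots,v_k$, where $v_1$ is arbitrary and $v_{j+1}$ is nearest to $v_j$ among the vertices of $T$ not yet listed. We claim that
$$\Pr[T\text{ is bad}]\le\prod_{j=1}^{k-1}W(v_j,v_{j+1}). \tag{4}$$

Fix $j<k$ and let $i=i(v_j,v_{j+1})$. By the pigeonhole principle, some vertex $z$ is the leader of $v_j$ for $a\ge 2^i/\ell_i(v_j)$ radii of scale $i$. The weight $x(i,z)$ then has coefficient $a$ in $h(v_j)$.

This weight does not occur in $h(v_{j+1}),\dots,h(v_k)$. To see this, note that a leader in scale $i$ is within distance $2^{i+1}-2$ of every vertex that it leads. Two vertices that share it are therefore within distance $2^{i+2}-4<d(v_j,v_{j+1})$, and no later vertex is that close to $v_j$.

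Condition on all the other weights. This fixes $h(v_{j+1}),\dots,h(v_k)$, while $h(v_j)$ is uniform on $n$ points spaced $a/n$ apart. At most $12qn/a+1$ of these points lie within $6q$ of $h(v_{j+1})$. Since $a\le n$, the conditional probability that $|h(v_j)-h(v_{j+1})|\le6q$ is at most
$$\frac{12q}{a}+\frac1n\le\frac{13q}{a}\le W(v_j,v_{j+1}).$$
Hence
$$\Pr[\{v_j,\dots,v_k\}\text{ is bad}]\le W(v_j,v_{j+1})\,\Pr[\{v_{j+1},\dots,v_k\}\text{ is bad}],$$
and (4) follows.

Different sets give different sequences. So $E[N_k]$ is at most the sum of the product in (4) over all sequences $v_1,\dots,v_k$ in which consecutive vertices are distinct. Sum over $v_k$, then over $v_{k-1}$, and so on down to $v_2$, using (3) each time. There remain $n$ choices for $v_1$. $\square$

## 5 Analysis of algorithm PLOGBAND

In this section $h$ is the function computed by PLOGBAND. We shorten Feige's argument while keeping its probabilistic core. The choice of the vertex $u$ in Lemma 7, the partial exposure of the sets $S_j$, and the two kinds of blocks all come from [9, Section 5.3]. Volumes and convex geometry are replaced by conditioning on normal variables, one vertex at a time.

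The bound of Theorem 2 is trivial if $k=1$, if $k>n$, or if $n$ is bounded. So assume that $2\le k\le n$ and that $n$ is large. Write
$$\phi(v)=(\phi_1(v),\dots,\phi_L(v)),\qquad K=\ln(2k),\qquad \eta=\sqrt{\log n+k\log k}.$$

**Lemma 7** *With probability at least $1-1/n$, every set $T$ with $2\le|T|\le k$ contains a vertex $u$ with the following property. Let $r=d(T\setminus\{u\},u)$, and let $\sigma$ be the Euclidean distance from $\phi(u)$ to the linear span of $\phi(T\setminus\{u\})$. Then*
$$r\le2(K+1)^2\qquad\text{or}\qquad\sigma=\Omega\Big(\frac r\eta\sqrt{\frac{L}{\log n}}\Big).$$

We first deduce the theorem.

**Proof: (Theorem 2.)** Fix sets $S_j$ for which the conclusion of Lemma 7 holds, and take $w=3\sqrt{L\ln n}$. Along an edge, the change in $h$ is normal with mean zero and variance at most $L$. Its absolute value exceeds $w$ with probability at most $2n^{-9/2}$. Thus (2) applies with probability at least $1-1/n$.

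Let $T,u,r,\sigma$ be as in the lemma, and let $v\in T$ be at distance $r$ from $u$. Given the values of $h$ on $T\setminus\{u\}$, the value $h(u)$ is normal with standard deviation $\sigma$. It therefore falls within $w$ of $h(v)$ with probability at most $\min(1,w/\sigma)$. Since $(K+1)^2=O(\eta)$, both alternatives of the lemma give
$$\Pr[T\text{ is bad}]\le\frac{C\eta\log n}{d(u,v)}\Pr[T\setminus\{u\}\text{ is bad}]$$
for a constant $C$. Join $u$ to $v$, remove $u$ from $T$, and repeat. This builds a tree on $T$, and $\Pr[T\text{ is bad}]$ is at most the product of $C\eta\log n/d(u,v)$ over its edges.

Grouping distances by scale gives $\sum_{u\ne v}1/d(u,v)\le4Dq$ for every $v$. There are at most $4^k$ unlabeled trees on $k$ nodes, since a depth first traversal describes one in fewer than $2k$ bits. For each of them, sum the product over all placements of its nodes in $V$, one leaf at a time. We obtain
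$$E[N_k]\le 4^kn(4CDq\eta\log n)^{k-1}.$$
With probability at least $3/4$, $N_k$ is at most four times this bound, and then (2) gives $B=O(kn^{1/k}D\eta(\log n)^2)$. The total probability of failure is at most $1/4+2/n\le1/3$. $\square$

The proof of Lemma 7 uses two standard facts.

- (Chernoff bound.) A sum of independent indicators whose mean is at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.
- A family of $L$ affine functions on $R^k$ takes at most $(2L+1)^k$ sign patterns. This follows by induction, as a new hyperplane splits each face that it crosses into three.

**Proof: (Lemma 7.)** Fix $T$. For $v\in T$, let $A_v$ be the set of vertices at distance less than $\frac12d(T\setminus\{v\},v)$ from $v$. These balls are disjoint. Choose $u$ so that $t=|A_u|$ is smallest. Connectivity gives $t\ge r/2$. So we may assume that $t\ge(K+1)^2\ge4K$, since otherwise the first alternative holds.

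*Blocks of coordinates.* List the vertices as $z_1=u,z_2,\dots$ by distance from $u$, and let $\rho(y)=d(u,z_y)$. Then $A_u=\{z_1,\dots,z_t\}$. Define the integer $M$ by $2^{M+1}\le t/K<2^{M+2}$. Put $y_l=2^l$ for $0\le l\le M$, and $y_{M+1}=t+1$. The gaps $\Delta_l=\rho(y_{l+1})-\rho(y_l)$ add up to $\rho(t+1)\ge r/2$. To each gap we assign a block of coordinates:
$$J_l=\{j:2^{-l-2}<p_j\le2^{-l-1}\}\quad(0\le l<M),\qquad J_M=\{j:K<p_jt\le K+1\}.$$
No coordinate lies in more than two blocks, and every coordinate in a block has $1/n<K/t<p_j\le1/2$.

Call $j\in J_l$ *near* if $S_j$ meets $\{z_y:y\le y_l\}$, and *far* if $S_j$ misses $\{z_y:y<y_{l+1}\}$. Both events depend only on $S_j\cap A_u$. Since $p_jy_l\ge1/4$, the probability of being near is at least $1-e^{-1/4}>1/5$. For being far, use $1-p\ge e^{-p-p^2}$, valid for $0\le p\le1/2$. The probability is at least $e^{-3/2}>1/5$ when $l<M$, and at least $e^{-K-2}>1/(15k)$ when $l=M$.

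Accordingly, set $\mu_l=|J_l|/5$ for $l<M$, and $\mu_M=|J_M|/(15k)$. The numbers $\ln p_j$ are spaced $O((\log n)/L)$ apart, so
$$\mu_l=\Omega\Big(\frac L{\log n}\Big)\quad(l<M),\qquad \mu_M=\Omega\Big(\frac{L}{k\log k\log n}\Big). \tag{5}$$
When the constant in $L$ is large enough, all these numbers are at least $200k\ln n$.

*One block.* Fix $l$. Call $j\in J_l$ *shielded* if $S_j$ meets $A_v$ for every $v\in T\setminus\{u\}$. By the minimality of $t$, this has probability at least $1-ke^{-p_jt}\ge1/2$. Expose all the sets $S_j\setminus A_u$. This determines the shielded coordinates, and except with probability $e^{-|J_l|/16}\le e^{-\mu_l/32}$ there are at least $|J_l|/4$ of them. For shielded $j$ it also determines $\phi_j(v)=d(S_j\cap A_v,v)$ for every $v\in T\setminus\{u\}$.

Let $\theta$ be the midpoint of $\rho(y_l)$ and $\rho(y_{l+1})$. The *pattern* of a vector $\xi$ in the span of $\phi(T\setminus\{u\})$ is the set of shielded $j$ with $\xi_j\ge\theta$. For shielded $j$, the quantity $\xi_j-\theta$ is an already exposed affine function of fewer than $k$ coefficients. So the family of possible patterns is determined, and it has at most $(2L+1)^k\le n^{3k}$ members.

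Say that a shielded coordinate *opposes* a pattern if it is in the pattern and near, or outside the pattern and far. Then $|\phi_j(u)-\xi_j|\ge\Delta_l/2$ for every $\xi$ with that pattern. Now expose the sets $S_j\cap A_u$. For a fixed pattern, the number of opposing coordinates is a sum of independent indicators with mean at least $\mu_l/4$. It is at least $\mu_l/8$ except with probability $e^{-\mu_l/32}$. Hence, except with probability $(n^{3k}+1)e^{-\mu_l/32}\le2n^{-3k}$, every $\xi$ in the span satisfies
$$\sum_{j\in J_l}(\phi_j(u)-\xi_j)^2\ge\frac{\mu_l\Delta_l^2}{32}. \tag{6}$$

*All blocks.* There are at most $n^k$ sets $T$, each with at most $n$ blocks. So (6) holds for all of them with probability at least $1-1/n$. Summing over the blocks, and using the Cauchy–Schwarz inequality and (5), we get
$$\sigma^2\ge\frac1{64}\sum_{l=0}^M\mu_l\Delta_l^2\ge\frac{(r/2)^2}{64\sum_{l=0}^M1/\mu_l}=\Omega\Big(\frac{r^2L}{(\log n+k\log k)\log n}\Big).\qquad\square$$

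## 6 Discussion

Each of the three logarithms in Theorem 1 has a single source. One is the change of $h$ along an edge (Lemma 4), one is the sum over scales in (1), and one is the choice of $k$ in (2). We leave the following questions.

- Can one of these factors be removed? The worst ratio between bandwidth and local density is $\Omega(\log n)$, as discussed in [9], and it is $O((\log n)^3)$ by Theorem 1.
- Feige proposed saving a factor of $\sqrt{\log n}$ in the analysis of PLOGBAND. Theorem 1 obtains this saving by changing the algorithm. Does PLOGBAND itself achieve $O(D(\log n)^3)$?
- Can the bound of Theorem 1 be attained deterministically in nearly linear time?

## References

[1] I. Abraham, Y. Bartal, O. Neiman. "Advances in metric embedding theory". *Advances in Mathematics* 228 (2011), 3026–3126.

[2] G. Calinescu, H. Karloff, Y. Rabani. "Approximation algorithms for the 0-extension problem". *Proc. 12th SODA*, 2001, 8–16.

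[3] M. Chudnovsky, D. Lokshtanov, E. Nevo. "Forbidden subgraphs of graphs with low bandwidth". arXiv:2609.01949, 2026.

[4] E. Cohen. "Size-estimation framework with applications to transitive closure and reachability". *J. Comput. System Sci.* 55 (1997), 441–453.

[5] M. Distel, V. Dujmović, G. Joret, P. Micek, P. Morin, D. R. Wood. "Planar graphs in blowups of fans". *Advances in Combinatorics*, 2026. arXiv:2407.05936.

[6] C. Dubey, U. Feige, W. Unger. "Hardness results for approximating the bandwidth". *J. Comput. System Sci.* 77 (2011), 62–90.

[7] J. Dunagan, S. Vempala. "On Euclidean embeddings and bandwidth minimization". *Proc. RANDOM-APPROX*, 2001, 229–240.

[8] J. Fakcharoenphol, S. Rao, K. Talwar. "A tight bound on approximating arbitrary metrics by tree metrics". *J. Comput. System Sci.* 69 (2004), 485–497.

[9] U. Feige. "Approximating the bandwidth via volume respecting embeddings". *J. Comput. System Sci.* 60 (2000), 510–539. Numbering follows the manuscript of September 13, 1999.

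[10] A. Gupta. "Improved bandwidth approximation for trees and chordal graphs". *J. Algorithms* 40 (2001), 24–36.

[11] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. "Measured descent: a new embedding method for finite metrics". *Geom. Funct. Anal.* 15 (2005), 839–858.

[12] J. R. Lee. "Volume distortion for subsets of Euclidean spaces". *Discrete Comput. Geom.* 41 (2009), 590–615.

[13] J. R. Lee, A. Naor. "Extending Lipschitz functions via random metric partitions". *Invent. Math.* 160 (2005), 59–95.

[14] C. Papadimitriou. "The NP-completeness of the bandwidth minimization problem". *Computing* 16 (1976), 263–270.

[15] S. Rao. "Small distortion and volume preserving embeddings for planar and Euclidean metrics". *Proc. 15th Symposium on Computational Geometry*, 1999, 300–306.

[16] Course notes on metric embeddings, Lectures 15 and 16. Available at home.ttic.edu/~harry/teaching/pdf/ as lecture15.pdf and lecture16.pdf.
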